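# From weak to strong zero duality gap in convex vector optimization under linear perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex vector optimization problem has a weak zero duality gap if its value shares a point with the value of its Lagrange dual, and a strong one if the two values coincide. We prove that these properties become equivalent when they are required for all continuous linear perturbations of the objective, provided that the objective space is finite dimensional and the objective is continuous at one feasible point. The equivalence can fail in a Banach objective space, but a version with a bounded family of test lines holds in any dimension. For closed convex problems in finite dimensions, without the continuity assumption, we determine exactly the solid ordering cones for which the equivalence holds.

**Keywords:** *Characterizing set, convex vector optimization, stable zero duality gap, faces of a cone.*

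## 1. Introduction

In scalar optimization the duality gap is a single number. The value of a vector problem is a set, so the primal and dual values can touch without being equal. For the convex problem

$$(\mathrm{VP})\qquad \operatorname{WInf}\{F(x):x\in C,\ G(x)\in -S\},$$

Long and Mo (2020) speak of a *weak* zero duality gap when the values touch and of a *strong* one when they are equal. Their main result (Theorem 1) characterizes the weak property by a closure condition on the characterizing set along a single line of the objective space $Y$. The strong property corresponds to the same condition on all of $Y$ (Dinh *et al.*, 2020, Theorem 6.1; Long and Mo, 2020, Theorem 2).

A duality property is called *stable* if it holds for every continuous linear perturbation of the objective. Stable scalar duality was characterized by Jeyakumar and Lee (2008) and Jeyakumar and Li (2009); see Khanh *et al.* (2026) for recent results on perturbed conic linear programs. Dinh and Long (2021a, 2021b) treated stable strong duality for vector problems. These works concern equality of the whole values. As far as we know, none derives this equality from the existence of a common point.

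We show that, in stable form, the one-line condition of Long and Mo already yields the strong conclusion.

- If $\dim Y<\infty$ and $F$ is continuous at a feasible point, stable weak and stable strong zero duality gap are equivalent. In fact, a linear perturbation turns a gap along one line into an arbitrarily large gap along all lines (Theorem 1). The decision and constraint spaces are arbitrary.
- For arbitrary $Y$, under the same continuity assumption, it suffices that the condition hold stably on one prescribed line, or within a bounded family of lines (Theorem 2).
- For closed finite-dimensional problems, the equivalence holds without continuity exactly when the ordering cone satisfies a facial condition (Theorem 3).

For a single unperturbed problem the weak property does not imply the strong one (Example 1).

Section 2 collects tools from convex analysis. Section 3 introduces the perturbed problems and a function measuring their gaps. Section 4 contains the main theorems and the counterexamples, and Section 5 treats multiobjective programs.

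## 2. Preliminaries

Throughout, $X,Y,Z$ are real locally convex Hausdorff spaces, $K\subsetneq Y$ is a closed convex cone, and $k_0\in\operatorname{int}K$ is fixed. We write $y\le y'$ for $y'-y\in K$, $K^+$ for the dual cone, and $\eta F$ for $\eta\circ F$. Every nonzero $\eta\in K^+$ has $\eta(k_0)>0$. For $\Phi\subset Y^*$, the sets $\Phi^+$ and $\Phi^\perp$ consist of the vectors on which all elements of $\Phi$ are nonnegative and zero, respectively. Also, $k^\perp:=\{\eta\in Y^*:\eta(k)=0\}$.

The weak infimum (Tanino, 1992) of a nonempty set $M\subset Y$ is the boundary of $M+K$ if $M+K\ne Y$, and is $\{-\infty_Y\}$ otherwise. The weak supremum is defined symmetrically.

An *upper set* is a nonempty $E\subset Y$ with $E+K=E$. It satisfies $\overline E+\operatorname{int}K\subset E$. We use the scalarization of Gerth and Weidner (1990),

$$\theta_E(y):=\inf\{r\in\mathbb R:y+rk_0\in E\}.$$

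If $E\ne Y$, then $\theta_E$ is finite, $\overline E=\{\theta_E\le0\}$, and $y+\theta_E(y)k_0$ is the only point of $\operatorname{WInf}E$ on $y+\mathbb Rk_0$ (cf. Long and Mo, 2020, Lemma 2). Put $P(E):=\{\eta\in Y^*:\inf_E\eta>-\infty\}\subset K^+$. For convex $E$, separation gives

$$\overline E=\{y:\eta(y)\ge\textstyle\inf_E\eta\ \text{ for all }\eta\in P(E)\}.\tag{1}$$

When $\dim Y<\infty$, we identify $Y^*$ with $Y$ through an inner product. Let $\Phi\neq\{0\}$ be a face of $K^+$, let $V:=\operatorname{span}\Phi$, and let $\pi$ be the orthogonal projection onto $V$. Then $K^+\cap V=\Phi$, and a convex subset of $\Phi$ missing $\operatorname{ri}\Phi$ lies in a proper face of $\Phi$. For $\eta_0\in\operatorname{ri}\Phi$ there is $c_0>0$ such that

$$\|v\|\le c_0\eta_0(v)\quad\text{and}\quad v\le c_0\eta_0(v)k_0\qquad(v\in V\cap\Phi^+).\tag{2}$$

Continuity of a mapping at a point always includes finiteness near that point. We need three classical facts.

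**(F1)** If a convex function $f$ on $X$ is continuous at a point of a convex set $A$, and $f\ge1$ on $A$, then some continuous affine $a\le f$ satisfies $a\ge1$ on $A$. This is the sandwich theorem.

**(F2)** Let $f_1,\dots,f_r$ be finite convex functions on a nonempty convex set $A\subset\mathbb R^n$. Every affine $b$ with $b\le\sum f_l$ on $A$ is a sum of affine functions $b_l$ with $b_l\le f_l$ on $A$ (Rockafellar, 1970, Theorem 16.4).

**(F3)** Let $f,g$ be finite convex functions on the same nonempty convex subset of $\mathbb R^n$. Their lower semicontinuous (lsc) hulls are proper and are obtained as limits along segments from a common relative interior point (Rockafellar, 1970, Theorems 7.4 and 7.5). Hence the closure of the *joint epigraph* $\{(w,r,s):r\ge f(w),\ s\ge g(w)\}$ is the joint epigraph of these hulls.

The next lemma is a variant of known results on subgradients of convex operators (Zowe, 1974). The use of directional minorants in its proof goes back to Fel'dman; see Németh (1986).

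**Lemma 1.** *Let $\dim Y<\infty$, let $\Phi,V,\eta_0$ be as above, and let $F:X\to Y\cup\{+\infty_Y\}$ be $K$-convex and continuous at $x_0$. For every affine $a\le\eta_0F$ there is a continuous affine $\Lambda:X\to V$ with $\eta_0\Lambda=a$ and $\eta\Lambda\le\eta F$ on $\operatorname{dom}F$ for all $\eta\in\Phi$.*

*Proof.* Replace $F$ by $\pi F$ and order $V$ by the pointed cone $V\cap\Phi^+$. A net in $V$ converges if its image under each $\eta\in\Phi$ does. Every affine $\Lambda\le F$ is continuous, because each $\eta\Lambda$ is bounded above near $x_0$. Let $\mathcal A:=\{\eta_0\Lambda:\Lambda\le F\text{ affine}\}$. We must show that $a\in\mathcal A$.

$(\alpha_1)$ *At each $u\in\operatorname{int}\operatorname{dom}F$, some affine minorant touches $F$.* The directional derivative $R:=F'(u;\cdot)$ exists, is sublinear, and satisfies $R(h)\le F(u+h)-F(u)$. Every sublinear $R_1\le R$ satisfies $R_1(h)\ge-R(-h)$. Thus decreasing chains of such mappings converge pointwise, and Zorn's lemma gives a minimal one, $R_0$. Each $R_0'(v;\cdot)$ is a sublinear minorant of $R_0$, so it equals $R_0$. Hence $R_0(-v)=R_0'(v;-v)=-R_0(v)$, and $R_0$ is linear. Take $F(u)+R_0(\cdot-u)$.

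$(\alpha_2)$ *The convex set $\mathcal A$ is closed under pointwise convergence.* Suppose that $\eta_0\Lambda_i$ converges pointwise. By (2), the net $F(x)-\Lambda_i(x)$ is eventually bounded for each $x\in\operatorname{dom}F$. A universal subnet of $(\Lambda_i)$ therefore converges on $\operatorname{dom}F$, and so on its affine hull $X$. The limit is an affine minorant of $F$.

$(\alpha_3)$ Suppose that $a\notin\mathcal A$. Separation gives a finite combination of evaluations with $\sum t_ja(x_j)>\sup_{b\in\mathcal A}\sum t_jb(x_j)$. Since $\mathcal A-\mathbb R_+\subset\mathcal A$, we have $\sum t_j\ge0$. After adding a small positive multiple of the evaluation at $x_0$ and rescaling, we may assume $\sum t_j=1$. Then $x:=\sum t_jx_j$ satisfies $a(x)>g(x)$, where $g:=\sup_{b\in\mathcal A}b$.

If $x\notin\overline{\operatorname{dom}F}$, take an affine $b_0$ with $b_0\le0$ on $\operatorname{dom}F$ and $b_0(x)>0$. The minorants $\Lambda+nb_0\pi k_0$ give $g(x)=+\infty$, which is impossible. So $x_s:=(1-s)x+sx_0$ is interior to $\operatorname{dom}F$ for $0<s\le1$, and $(\alpha_1)$ gives

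$$a(x_s)\le\eta_0F(x_s)=g(x_s)\le(1-s)g(x)+sg(x_0).$$

Letting $s\to0$ gives a contradiction. □

## 3. Perturbed vector optimization problems and their duals

From now on (VP) is a feasible *convex problem*. This means that $S\subset Z$ is a closed convex cone, $C\subset X$ is convex, $F$ is proper and $K$-convex, $G$ is proper and $S$-convex, and

$$A:=\{x\in D:G(x)\in-S\}\ne\emptyset,\qquad D:=C\cap\operatorname{dom}F\cap\operatorname{dom}G.$$

We call the problem *closed* if the convex set

$$\Gamma:=\{(x,z,y):x\in D,\ z\in G(x)+S,\ y\ge F(x)\}$$

is closed. For $L\in\mathcal L(X,Y)$, let $(\mathrm{VP}_L)$ be the problem with objective $F+L$. Its Lagrange dual has the value

$$\operatorname{val}(\mathrm{VP}_L^*):=\operatorname{WSup}\bigcup_{T\in\mathcal L(Z,Y),\ T(S)\subset K}\operatorname{WInf}\,(F+L+T\circ G)(D).$$

Its characterizing set and the two associated convex upper sets are

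$$\mathbb H^L:=\bigcup_{x\in D}(G(x)+S)\times(F(x)+Lx+K),$$

$$\mathbb E_1^L:=\{y:(0,y)\in\mathbb H^L\}=(F+L)(A)+K,\qquad \mathbb E_2^L:=\{y:(0,y)\in\overline{\mathbb H^L}\}.$$

We omit the superscript when $L=0$.

**Proposition 1** (Long and Mo, 2020, Propositions 4 and 5)**.** *One has $\operatorname{val}(\mathrm{VP}_L)=\operatorname{WInf}\mathbb E_1^L$ and $\operatorname{val}(\mathrm{VP}_L^*)=\operatorname{WInf}\mathbb E_2^L$.*

The problem $(\mathrm{VP}_L)$ has a *weak zero duality gap* if these two values intersect, and a *strong zero duality gap* if they are equal. The corresponding qualification conditions are

$$(CQ_{L,y})\qquad\overline{\mathbb H^L\cap[\{0\}\times(y+\mathbb Rk_0)]}=\overline{\mathbb H^L}\cap[\{0\}\times(y+\mathbb Rk_0)],$$

$$(CQ_L)\qquad\overline{\mathbb H^L\cap(\{0\}\times Y)}=\overline{\mathbb H^L}\cap(\{0\}\times Y).$$

We measure the gap along $y+\mathbb Rk_0$ by

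$$\delta_L(y):=\theta_{\mathbb E_1^L}(y)-\theta_{\mathbb E_2^L}(y)\in[0,+\infty],$$

with $\delta_L:=0$ if $\mathbb E_1^L=Y$. Parts (i) and (ii) below restate the two theorems of Long and Mo.

**Proposition 2.**

(i) *$(CQ_{L,y})$ holds if and only if $\delta_L(y)=0$. A weak zero duality gap means that this happens for some $y$.*

(ii) *A strong zero duality gap is equivalent to each of the conditions $\delta_L\equiv0$, $\overline{\mathbb E_1^L}=\mathbb E_2^L$ and $(CQ_L)$.*

(iii) *If $y\in\overline{\mathbb E_1^L}$ minimizes a nonzero $\eta\in K^+$ over $\mathbb E_2^L$, then $\delta_L(y)=0$.*

(iv) *If $v\in P(\mathbb E_1^L)^+$, then $\overline{\mathbb E_1^L}+v\subset\overline{\mathbb E_1^L}$ and $\overline{\mathbb H^L}+(0,v)\subset\overline{\mathbb H^L}$.*

*Proof.* For an upper set $E$, the closure of $E\cap(y+\mathbb Rk_0)$ is $\{y+rk_0:r\ge\theta_E(y)\}$. Together with Proposition 1 and the properties of $\theta_E$, this gives (i) and (ii). In (iii) we have $\theta_{\mathbb E_1^L}(y)\le0\le\theta_{\mathbb E_2^L}(y)$. The first inclusion in (iv) follows from (1). It shows that the closed convex set $\overline{\mathbb H^L}$ contains a half-line with direction $(0,v)$, which gives the second. □

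Adding a constant vector to the objective only translates the argument of $\delta_L$, and adding a constant multiple of $k_0$ leaves $\delta_L$ unchanged. We may therefore work with affine perturbations.

A net $(x_i)$ in $D$ is *asymptotically feasible* if there are $z_i\in G(x_i)+S$ with $z_i\to0$. If $F(x_i)\le y$ along such a net, then $y\in\mathbb E_2$.

**Lemma 2.** *Assume that $\delta_0\not\equiv0$. After a constant vector is added to $F$, there are $\eta_0\in K^+$ and an asymptotically feasible net $(x_i)$ such that*

$$F(x_i)\le0\ \text{ for all }i,\qquad\eta_0F\ge1\ \text{ on }A.\tag{3}$$

*If $\dim Y<\infty$, one can take $\eta_0\in\operatorname{ri}\Phi$, where $\Phi$ is the smallest face of $K^+$ containing $P(\mathbb E_1)$. If also $\dim Z<\infty$, the net can be a sequence.*

*Proof.* Take $y\in\mathbb E_2\setminus\overline{\mathbb E_1}$ and $\varepsilon>0$ with $y+\varepsilon k_0\notin\overline{\mathbb E_1}$. Translate $F$ so that $y+\varepsilon k_0=0$. Approximating $(0,y)$ by points of $\mathbb H$ gives the net, and (1) gives $\eta_0$ with $\inf_A\eta_0F>0$. When $\dim Y<\infty$, the convex cone $P(\mathbb E_1)$ meets $\operatorname{ri}\Phi$, and we add to $\eta_0$ a small positive multiple of a point in this intersection. Finally, rescale $\eta_0$. □

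The next lemma transfers a gap from one positive combination of two functions to another. It will replace continuity in Theorem 3.

**Lemma 3.** *Let $X$ and $Z$ be finite dimensional, and let $f,g:D\to\mathbb R$ be convex and nonnegative on $A$. Assume that $\limsup(\alpha f+\beta g)(x_i)<0$ for some $\alpha,\beta>0$ and some asymptotically feasible sequence. Then there is an affine function $b$ on $X$ such that:*

(a) *$b\le f+g$ on $A$;*

(b) *$b$ is bounded on $\{x\in A:f(x)\le c,\ g(x)\le c\}$ for each $c\in\mathbb R$;*

(c) *$\limsup(f+g-b)(x_i')<0$ for some asymptotically feasible sequence $(x'_i)$.*

*Proof.* Fix $x_0\in A$.

$(\alpha_1)$ *After possibly exchanging $f$ and $g$, we may assume that $f(x_i)\le-\gamma<0$ and that $g(x_i)$ is bounded above.* If both $f(x_i)$ and $g(x_i)$ are bounded above, a subsequence will do. Otherwise we may assume $g(x_i)\to+\infty$. For large $i$, replace $x_i$ by $x_0+\frac N{g(x_i)}(x_i-x_0)$. At these points $g\le g(x_0)+N$ and $f\le f(x_0)-\beta N/\alpha$, so a large $N$ works.

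$(\alpha_2)$ *Removal of recession directions.* For a linear surjection $q:X\to\mathbb R^d$, let $\Delta_q$ be the closure of

$$\{(q(x),z,r,s):x\in D,\ z\in G(x)+S,\ r\ge f(x),\ s\ge g(x)\}.$$

Call $q$ *admissible* if $\Delta_q$ is the joint epigraph of two proper lsc convex functions $f_q,g_q$ on $\mathbb R^d\times Z$. By (F3), isomorphisms are admissible. Choose an admissible $q$ with $d$ minimal.

Suppose that $\Delta_q$ has a recession direction $(u,0,0,0)$ with $u\ne0$. Then $D':=\operatorname{dom}f_q\cap\operatorname{dom}g_q$ contains the ray with direction $(u,0)$ from each of its points, and $f_q,g_q$ are nonincreasing on these rays. Let $\kappa:\mathbb R^d\to\mathbb R^{d-1}$ be linear with kernel $\mathbb Ru$. If all limits along the rays were finite, they would define two finite convex functions on $(\kappa\times\mathrm{id})(D')$ whose joint epigraph has closure $\Delta_{\kappa q}$. By (F3), $\kappa q$ would be admissible, contrary to minimality.

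So $f_q+g_q\to-\infty$ along one of the rays. Hence there are $\tilde x_i\in D$ and bounded $\tilde z_i\in G(\tilde x_i)+S$ with $(f+g)(\tilde x_i)\le-i^2$. The lemma then holds with $b=0$ and $x_i'=x_0+(\tilde x_i-x_0)/i$.

$(\alpha_3)$ If there is no such direction, all the sets $\{(w,z):(w,z,c,c)\in\Delta_q,\ \|z\|\le1\}$ are bounded. Thus $q$ is bounded on the sets in (b), and we may assume $q(x_i)\to\hat w$. By $(\alpha_1)$, $f_q(\hat w,0)\le-\gamma$ and $m:=(f_q+g_q)(\hat w,0)$ is finite. The proper lsc convex function

$$\psi(w):=\max\{f_q(w,0),0\}+g_q(w,0)$$

satisfies $\psi\circ q\le f+g$ on $A$ and $\psi(\hat w)\ge m+\gamma$. Choose an affine $\hat b\le\psi$ with $\hat b(\hat w)>m$. Then $b:=\hat b\circ q$ satisfies (a) and (b). By the definition of $\Delta_q$, some asymptotically feasible sequence has $q(x_i')\to\hat w$ and $\limsup(f+g)(x_i')\le m$. This gives (c). □

## 4. Stable zero duality gap for vector optimization problems

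**Theorem 1.** *Let (VP) be a feasible convex problem with $\dim Y<\infty$, and let $F$ be continuous at a point of $A$. The following are equivalent:*

(i) *for every $L$ there is $y\in Y$ such that $(CQ_{L,y})$ holds;*

(ii) *every $(\mathrm{VP}_L)$ has a weak zero duality gap;*

(iii) *$\sup_L\inf_{y\in Y}\delta_L(y)<+\infty$;*

(iv) *$(CQ_L)$ holds for every $L$;*

(v) *every $(\mathrm{VP}_L)$ has a strong zero duality gap.*

*Proof.* Proposition 2 gives (iv)⟺(v)⟹(ii)⟺(i)⟹(iii).

[(iii)⟹(v)] Assume that (v) fails. Among all $L$ with $\delta_L\not\equiv0$, choose one for which the smallest face $\Phi$ of $K^+$ containing $P(\mathbb E_1^L)$ has maximal dimension. Replace $F$ by $F+L$ and arrange (3) with $\eta_0\in\operatorname{ri}\Phi$.

By (F1) there is a continuous affine $a\le\eta_0F$ with $a\ge1$ on $A$. Let $\Lambda$ be given by Lemma 1. For $M\ge c_0$, with $c_0$ from (2), put

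$$F_M(x):=F(x)-\Lambda(x)+Ma(x)k_0,$$

and denote its two upper sets by $\mathbb E_1'$ and $\mathbb E_2'$.

For $\eta\in\Phi$ we have $\eta F_M\ge M\eta(k_0)$ on $A$. Therefore

$$\mathbb E_1'\subset Mk_0+\Phi^+.\tag{4}$$

Next, $\eta\Lambda(x_i)\le\eta F(x_i)\le0$ for $\eta\in\Phi$. So $-\Lambda(x_i)\in V\cap\Phi^+$ and $a(x_i)\le0$. By (2),

$$F_M(x_i)\le(M-c_0)a(x_i)k_0\le0.$$

Thus $0\in\mathbb E_2'$, while $0\notin\overline{\mathbb E_1'}$ by (4).

The gap function of $F_M$ is therefore not identically zero, and (4) gives $P(\mathbb E_1')\supset\Phi$. Maximality of $\dim\Phi$ forces $P(\mathbb E_1')=\Phi$. Proposition 2(iv) and $0\in\mathbb E_2'$ now give $\Phi^+\subset\mathbb E_2'$. By (4), $\mathbb E_1'\neq Y$ and $\mathbb E_1'-Mk_0\subset\mathbb E_2'$. So the gap function of $F_M$ is at least $M$ everywhere. Since $M$ is arbitrarily large, (iii) fails. □

For general $Y$ we restrict the position of the line. The set $U$ below may be a single point.

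**Theorem 2.** *Let (VP) be a feasible convex problem with $F$ continuous at a point of $A$, and let $U\subset Y$ be nonempty and bounded. The following are equivalent:*

(i) *for every $L$ there is $y\in U$ such that $(CQ_{L,y})$ holds;*

(ii) *every $(\mathrm{VP}_L)$ has a strong zero duality gap.*

*Proof.* Only (i)⟹(ii) needs proof. If (ii) fails, we may assume (3) after perturbing $F$ and translating $U$. Take $a$ from (F1) for $\eta_0F$, and $\rho>0$ with $-\rho k_0\le y\le\rho k_0$ for all $y\in U$. Let $\mathbb E_1',\mathbb E_2'$ belong to $F+Mak_0$, where $M>2\rho$. Since $a(x_i)\le0$, we have $K\subset\mathbb E_2'$. Also, $\eta_0\ge M\eta_0(k_0)$ on $\mathbb E_1'$. Hence $\theta_{\mathbb E_2'}\le\rho<M-\rho\le\theta_{\mathbb E_1'}$ on $U$, so (i) fails. □

If continuity is replaced by closedness, the answer depends on the cone. For $\dim Y<\infty$ consider the following condition.

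**(FC)** *Whenever $\Psi\subsetneq\Phi$ are faces of $K^+$, there is $k\in K$ with $\Psi\cap k^\perp=\{0\}$ and $\Phi\cap k^\perp\ne\{0\}$.*

**Theorem 3.** *Let $\dim Y<\infty$. The following are equivalent:*

(i) *$K$ satisfies (FC);*

(ii) *for every feasible closed convex problem ordered by $K$, with $X$ and $Z$ finite dimensional, a weak zero duality gap for all $(\mathrm{VP}_L)$ implies a strong zero duality gap for all $(\mathrm{VP}_L)$.*

*If (FC) fails, there is a counterexample with two variables and one linear inequality constraint.*

*Proof.* [(i)⟹(ii)] Assume that $\delta_L\not\equiv0$ for some $L$. Replace $F$ by $F+L$, and take $\Phi$, $\eta_0\in\operatorname{ri}\Phi$ and a sequence $(x_i)$ as in Lemma 2. Fix $x_0\in A$. We construct a perturbation whose gap function is positive everywhere.

$(\alpha_1)$ *A recession direction.* We have $(x_i,z_i,0)\in\Gamma$ with $z_i\to0$. By closedness, a cluster point $x$ of $(x_i)$ would satisfy $x\in A$ and $F(x)\le0$, contrary to (3). So $\|x_i\|\to\infty$. If $u$ is a cluster point of $x_i/\|x_i\|$, then $(u,0,0)$ is a recession direction of $\Gamma$. Hence

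$$x_0+tu\in A,\qquad F(x_0+tu)\le F(x_0)\qquad(t\ge0).\tag{5}$$

Put $A_c:=\{x\in A:\eta F(x)\le c\|\eta\|\text{ for all }\eta\in\Phi\}$. Call an affine function *tame* if it is bounded on every $A_c$. We will use the following consequence of (F2).

$(*)$ If $b$ is tame and $b\le\sum\eta_lF$ on $A$ with $\eta_l\in\Phi$, then $b=\sum b_l$ with tame $b_l$ satisfying $b_l\le\eta_lF$ on $A$.

Indeed, the functions from (F2) are bounded above on $A_c$, and their sum is bounded there.

$(\alpha_2)$ *There are nonzero $\eta_1,\dots,\eta_r\in\Phi$ and $k_1,\dots,k_r\in K$ with*

$$\Phi\cap k_l^\perp=\mathbb R_+\eta_l,\qquad\bar\eta:=\eta_1+\dots+\eta_r\in\operatorname{ri}\Phi.$$

Given a proper face $\Psi$ of $\Phi$, choose $k$ as in (FC) with $\Phi':=\Phi\cap k^\perp$ of minimal dimension. If $\dim\Phi'\ge2$, apply (FC) to $\Phi'$ and one of its extreme rays to obtain $k'$. Then $k+k'$ contradicts minimality. So $\Phi'$ is a ray not contained in $\Psi$. Consequently, the convex cone generated by all rays of the form $\Phi\cap k^\perp$, $k\in K$, lies in no proper face of $\Phi$. It therefore meets $\operatorname{ri}\Phi$.

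$(\alpha_3)$ *Transfer of the gap to some $\eta_l$.* For small $\varepsilon\in(0,1)$, both $\zeta:=\bar\eta-\varepsilon\eta_0$ and $\zeta':=\eta_0-\varepsilon\bar\eta$ belong to $\Phi$, and

$$\varepsilon\zeta+\zeta'=(1-\varepsilon^2)\eta_0,\qquad\zeta+\varepsilon\zeta'=(1-\varepsilon^2)\bar\eta.$$

By (3) and $(*)$, there are tame $b,b'$ with $\varepsilon b+b'=1-\varepsilon^2$ such that $f:=\zeta F-b$ and $g:=\varepsilon(\zeta'F-b')$ are nonnegative on $A$. Since

$$\varepsilon f+\varepsilon^{-1}g=(1-\varepsilon^2)(\eta_0F-1),$$

Lemma 3 applies and gives $b''$ and $(x_i')$. The function $b''$ is tame because $f$ and $g$ are bounded above on each $A_c$.

Thus $\bar b:=(b+\varepsilon b'+b'')/(1-\varepsilon^2)$ is tame, $\bar b\le\bar\eta F$ on $A$, and $\limsup(\bar\eta F-\bar b)(x_i')<0$. Split $\bar b$ by $(*)$ and pass to a subsequence. We obtain an index $l$, a tame $b_l$ and $\gamma>0$ with

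$$\eta_lF-b_l\ge0\ \text{ on }A,\qquad(\eta_lF-b_l)(x_i')\le-\gamma.\tag{6}$$

Rescale $\eta_l,b_l,\gamma$ so that $\eta_l(k_0)=1$.

$(\alpha_4)$ *Elimination of all other functionals.* Choose $\xi\in X^*$ with $\xi(u)=1$, and let $\mathbb E_1',\mathbb E_2'$ belong to

$$\widetilde F(x):=F(x)-b_l(x)k_0-\xi(x)k_l.$$

Let $\omega\in P(\mathbb E_1')$. The ray in (5) lies in some $A_c$, so $b_l$ is constant on it. Since $\omega\widetilde F$ is bounded below on this ray, $\omega(k_l)=0$. It follows that $\omega F$ is bounded below on every $A_c$.

For $v\in\Phi^\perp$, Proposition 2(iv) gives $F(x_0)+v\in\overline{\mathbb E_1}$. So there is $x_v\in A$ with $F(x_v)\le F(x_0)+k_0+v$. All these points lie in one set $A_c$. Hence $\omega$ is bounded below on the subspace $\Phi^\perp$, and so $\omega\in K^+\cap\operatorname{span}\Phi=\Phi$. This proves $P(\mathbb E_1')\subset\mathbb R_+\eta_l$.

Since $\eta_l\widetilde F=\eta_lF-b_l$, (6) and Proposition 2(iv) yield

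$$\mathbb E_1'\subset\{\eta_l\ge0\},\qquad\{\eta_l\ge-\gamma\}\subset\mathbb E_2'.$$

The gap function of $\widetilde F$ is therefore at least $\gamma$ everywhere.

[(ii)⟹(i)] Assume that (FC) fails for $\Psi\subsetneq\Phi$. Take $\eta_0\in\operatorname{ri}\Phi$, and let $V,\pi$ be as in Section 2. A hyperplane of $V$ supporting $\Phi$ along $\Psi$ gives $j\in V\cap\Phi^+\cap\Psi^\perp$ with $\eta_0(j)>0$.

$(\beta_1)$ *Two sequences in $K$.* The dual cone of $\pi K$ in $V$ is $\Phi$, so $j\in\overline{\pi K}$. Choose $p_n\in\operatorname{int}K$ with $\|\pi p_n-j\|\le2^{-n}$ for $n\ge1$.

The function $\sigma(v):=\inf\{\eta_0(d):d\ge0,\ d\ge v\}$ is finite and sublinear. Its linear minorants lie in $K^+\cap(\eta_0-K^+)\subset\Phi$. Hence $\sigma(v)=\sigma(\pi v)\le\mathrm{const}\cdot\|\pi v\|$.

Let $(v_n)$ run cyclically through a basis of $V^\perp$ and its negatives, with $v_n=0$ if $V=Y$. By the estimate for $\sigma$, there are $d_n,d_n'\in K$ such that

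$$d_n\ge p_{n+1}-p_n,\qquad d_n'\ge v_n,\qquad\sum\eta_0(h_n)<\infty,\quad\text{where }h_n:=d_n+d_n'.$$

By (2), the series $h_\infty:=\sum\pi h_n$ converges. For $\eta\in K^+\setminus\Phi$ we have $\eta\notin V$, and so $\sum\eta(d_n')=+\infty$.

$(\beta_2)$ *Interpolation.* Let $\chi:[0,1]\to[0,1]$ be smooth and nondecreasing, equal to $0$ near $0$ and to $1$ near $1$. For $\tau=n+r$ with $n\ge1$, $0\le r\le1$, and for $0\le s\le1$, put

$$p(\tau):=p_n+\chi(r)(p_{n+1}-p_n),\qquad h(\tau):=\sum_{i<n}h_i+\chi(r)h_n-\frac{k_0}\tau,$$

$$R(s,\tau):=e^{-s\tau}p(\tau)-h(\tau).$$

The vectors $p$, $h'$ and $h'-p'$ lie in $\operatorname{int}K$. Hence so do $R_{ss}=\tau^2e^{-s\tau}p$ and

$$-R_\tau=se^{-s\tau}p+e^{-s\tau}(h'-p')+(1-e^{-s\tau})h'.$$

Set $\tilde y:=j-h_\infty$. Since $R(0,n)\le p_1+k_0-\sum_{i<n}d_i'$, as $\tau\to\infty$ we get

$$\eta R(0,\tau)\downarrow\eta(\tilde y)\quad(\eta\in\Phi),\qquad\eta R(0,\tau)\downarrow-\infty\quad(\eta\in K^+\setminus\Phi).\tag{7}$$

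$(\beta_3)$ *Convexification.* We reparametrize $\tau$, in the spirit of the convexification arguments of Fenchel (1953). By compactness there is a continuous $\rho:[1,\infty)\to(0,\infty)$ such that

$$\begin{pmatrix}\eta R_{ss}&\eta R_{s\tau}\\ \eta R_{s\tau}&\eta R_{\tau\tau}-\rho(\tau)\,\eta R_\tau\end{pmatrix}\tag{8}$$

is positive semidefinite for all $s,\tau$ and all unit vectors $\eta\in K^+$. Put $t(\tau):=\int_1^\tau\exp\big(\int_1^r\rho\big)\,dr$. By enlarging $\rho$, we also arrange that

$$t(n)\ge n\max\{\|R(s,\tau)\|:0\le s\le1,\ 1\le\tau\le n+1\}\qquad(n\ge2).$$

The inverse function $\tau(t)$ satisfies $\tau''=-\rho(\tau)(\tau')^2$.

Define $F(s,t):=R(s,\tau(t))$ on $C:=[0,1]\times\mathbb R_+$, and $F:=+\infty_Y$ elsewhere. The Hessian of $\eta F$ is congruent to (8), so $F$ is $K$-convex. Moreover, $F(s,t)/t\to0$ uniformly in $s$ as $t\to\infty$. With $G(s,t):=s$ and $S:=\mathbb R_+$ we obtain a closed convex problem with $A=\{0\}\times\mathbb R_+$.

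$(\beta_4)$ *This problem has no strong zero duality gap.* By (7), $P(\mathbb E_1)=\Phi$. Proposition 2(iv) gives $(s,\pi F(s,t))\in\overline{\mathbb H}$. Letting $t\to\infty$ for fixed $s>0$, and then $s\to0$, we get $-h_\infty\in\mathbb E_2$. But $\eta_0(-h_\infty)<\eta_0(\tilde y)=\inf_{\mathbb E_1}\eta_0$.

$(\beta_5)$ *Every $(\mathrm{VP}_L)$ has a weak zero duality gap.* Write $L(s,t)=sw+tv$.

Case 1. $v\notin-K$. Take $\eta\in K^+$ with $\eta(v)>0$. Then $\eta(F+L)$ is coercive on $C$. So $\mathbb H^L$ is closed and $\delta_L\equiv0$.

Case 2. $v\in-K$. By (7), $P(\mathbb E_1^L)=\Phi\cap v^\perp$, and each $\eta$ in this cone has infimum $\eta(\tilde y)$ on $\mathbb E_1^L$. If the cone is $\{0\}$, then $\mathbb E_1^L=Y$ by (1), and $\delta_L\equiv0$. Otherwise, the failure of (FC) gives a nonzero $\eta\in\Psi\cap v^\perp$. As $\eta(j)=0$,

$$\eta(F+L)(s,t)\ge-\eta(h_\infty)+s\eta(w)=\eta(\tilde y)+s\eta(w)\qquad\text{on }C.$$

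Hence $\eta\ge\eta(\tilde y)$ on $\mathbb E_2^L$. By (1), $\tilde y\in\overline{\mathbb E_1^L}$, so Proposition 2(iii) gives $\delta_L(\tilde y)=0$. □

**Remark 1.** Condition (FC) holds if every extreme ray of $K^+$ is exposed: take $k$ exposing an extreme ray of $\Phi$ outside $\Psi$. This covers polyhedral cones, and hence all cones when $\dim Y\le2$. It also covers second-order and positive semidefinite cones.

The condition fails for the cone in $\mathbb R^3$ whose dual is generated by

$$\{(\alpha,\beta,1):\alpha\ge0,\ (\alpha-1)_+^2\le\beta\le1\}.$$

Take for $\Phi$ the face $\beta=0$ and for $\Psi$ the ray through $(0,0,1)$. The only supporting line of this base at $(\alpha,0)$, $0<\alpha\le1$, is $\beta=0$.

The next two examples show the role of the remaining assumptions.

**Example 1.** Let $K=\mathbb R^2_+$ and $S=\mathbb R_+$.

(a) *Small perturbations do not suffice.* Take $C=C_0:=([0,1]\times(0,\infty))\cup\{(0,0)\}$, $G(s,t)=t$ and $F(s,t)=(s,-s)$. Then $\mathbb E_1^L=K$ and $\mathbb E_2^L=[0,1]v+K$, where $v=(1,-1)+L(1,0)$. For all $L$ near $0$ there is a weak zero duality gap but not a strong one.

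(b) *Continuity and closedness cannot both be omitted.* Take $C=\operatorname{dom}F=\mathbb R_+$, $G(t)=t$, $F(0)=(0,1)$, and $F(t)=(0,0)$ for $t>0$. For every $L$ we have $\mathbb E_1^L=(0,1)+K$ and $\mathbb E_2^L=K$. So the values always meet and are never equal.

**Example 2.** *Theorem 1 fails for a Banach space $Y$.* Let $W=\ell^2(I)$ with $|I|>\aleph_1$, and let $\Omega=\{(\omega,b)\in W\times\mathbb R:\|\omega\|\le1\}$. The formula

$$N(x)(\omega,b):=\langle\omega,x\rangle+(\langle\omega,x\rangle-b)_+-(-b)_+$$

defines a pointwise convex Lipschitz mapping $N:W\to\ell^\infty(\Omega)$. Let $Y_0$ be the closed span of $N(W)$ and the constants. The following properties hold for these generators, and hence for every $y\in Y_0$:

1. $y$ depends only on $b$ and on countably many coordinates of $\omega$.
2. $y$ is continuous in $b$, and $y(\lambda\omega,\lambda b)=\lambda y(\omega,b)+(1-\lambda)y(0,0)$ for $0\le\lambda\le1$.
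3. $\lim_{b\to+\infty}y(2\omega,b)=\lim_{b\to-\infty}y(\omega,b)$ for $\|\omega\|\le\frac12$.

Order $Y=Y_0\times\mathbb R$ pointwise, with $k_0=(1,1)$. Take $X=W\times\mathbb R^2$, $C=W\times C_0$, $G(x,s,t)=t$, $S=\mathbb R_+$, and

$$F(x,s,t)=\Big(N(x),\frac{\|x\|^2}{2-s}\Big)\quad\text{for }s<2,$$

with $F=+\infty_Y$ elsewhere. This mapping is $K$-convex and continuous at the feasible point $0$. For $L(x,s,t)=-sk_0$, the points $(0,1,1/n)$ show that $-k_0\in\mathbb E_2^L\setminus\overline{\mathbb E_1^L}$. So the strong property fails.

Now let $L$ be arbitrary. Write the $Y_0$-component of $L(x,0,0)$ as $(\omega,b)\mapsto-\langle\ell(\omega,b),x\rangle$. Each coordinate $\ell_i$ lies in $Y_0$. Let $J_i\subset I$ be a countable set of coordinates for $\ell_i$ as in property 1.

We claim that $\ell(\omega,b)\notin[1,2]\omega$ for some $(\omega,b)$. Suppose instead that $\ell=\vartheta\omega$ everywhere, with $1\le\vartheta\le2$. Choose $I_0\subset I$ of size $\aleph_1$, then $j\notin I_0\cup\bigcup_{i\in I_0}J_i$, then $i\in I_0\setminus J_j$. For $\omega=\alpha e_i+\beta e_j$ with $0<\alpha,\beta\le\frac12$, the number $\vartheta=\ell_i/\alpha=\ell_j/\beta$ depends on neither $\beta$ nor $\alpha$. By property 2 it does not depend on $b$ either. Property 3 then gives $2\vartheta=\vartheta$, a contradiction.

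Fix such a point $(\omega,b)$ and put $q(x):=N(x)(\omega,b)-\langle\ell(\omega,b),x\rangle$. Since $q(x)\le\max_{1\le\vartheta\le2}\langle\vartheta\omega-\ell(\omega,b),x\rangle$, there are a unit vector $e$ and $\kappa>0$ with $q(re)\le-\kappa r$ for $r\ge0$.

Let $\eta_\varepsilon(y,r):=y(\omega,b)+\varepsilon r$ for $0<\varepsilon\le1$. Then $\eta_\varepsilon(F+L)=\psi_\varepsilon(x,s)+\nu_\varepsilon t$, where

$$\psi_\varepsilon(x,s)=q(x)+\varepsilon\langle x^*,x\rangle+\frac{\varepsilon\|x\|^2}{2-s}+\mu_\varepsilon s,$$

the vector $x^*\in W$ is fixed, and $\mu_\varepsilon$ is bounded. This continuous coercive convex function has a minimizer $(x_\varepsilon,s_\varepsilon)$ on $W\times[0,1]$. Testing at $(\kappa e/(2\varepsilon),0)$ shows that the minimum is at most $-3\kappa^2/(8\varepsilon)+O(1)$. Since $\psi_\varepsilon\ge-c(1+\|x\|)$ with $c$ independent of $\varepsilon$, we get $\varepsilon\|x_\varepsilon\|^2\to\infty$ as $\varepsilon\to0$.

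For small $\varepsilon$, the function $\psi_\varepsilon(x_\varepsilon,\cdot)$ is therefore strictly increasing, so $s_\varepsilon=0$. Thus the point $(F+L)(x_\varepsilon,0,0)\in\mathbb E_1^L$ minimizes $\eta_\varepsilon$ over $\mathbb E_2^L$. By Proposition 2(iii), every $(\mathrm{VP}_L)$ has a weak zero duality gap.

## 5. A special case: Multiobjective programming

Let $f_1,\dots,f_m$ and $g_1,\dots,g_r$ be proper lsc convex functions on $\mathbb R^n$. Let $D$ be the intersection of their domains, and assume that $g_i(x)\le0$ for all $i$ at some $x\in D$. For $c=(c_1,\dots,c_m)\in(\mathbb R^n)^m$ and a reference point $y\in\mathbb R^m$, put

$$\varphi_{c,y}(x):=\max_j\big(f_j(x)+\langle c_j,x\rangle-y_j\big).$$

This scalarization and its ordinary Lagrange dual have the values

$$p(c,y):=\inf\{\varphi_{c,y}(x):g_i(x)\le0\ \text{ for all } i\},\qquad d(c,y):=\sup_{\lambda\in\mathbb R^r_+}\inf_{x\in D}\Big(\varphi_{c,y}(x)+\sum_i\lambda_ig_i(x)\Big).$$

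**Corollary 1.** *Exactly one of the following holds:*

(i) *$p(c,y)=d(c,y)$ for all $c$ and $y$;*

(ii) *there are $c$ and $\gamma>0$ such that, for every $y\in\mathbb R^m$, the value $p(c,y)$ is finite and $d(c,y)\le p(c,y)-\gamma$.*

*If all $f_j$ are finite on $\mathbb R^n$, then in case (ii) the number $\gamma$ can be made arbitrarily large by the choice of $c$.*

*Proof.* Take $K=\mathbb R^m_+$, $S=\mathbb R^r_+$, $k_0=(1,\dots,1)$ and $Lx=(\langle c_j,x\rangle)_j$. The vector problem with $F=(f_j)$ and $G=(g_i)$ is closed and convex, and $p(c,y)=\theta_{\mathbb E_1^L}(y)$.

The number $\theta_{\mathbb E_2^L}(y)$ is the value at $0$ of the lsc hull of the convex function $z\mapsto\inf\{\varphi_{c,y}(x):g_i(x)\le z_i\text{ for all }i\}$. By feasibility this value is less than $+\infty$, so the Fenchel–Moreau theorem identifies it with $d(c,y)$.

The orthant satisfies (FC). The alternative therefore follows from the proof of (i)⟹(ii) in Theorem 3, which gives a uniform lower bound $\gamma$. The last assertion follows from Theorem 1. □
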